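# Independent Frequencies of Frequencies and the Characterization of Completely Random Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Favaro and Walker showed that a Poisson process mixed over a completely random measure is compound Poisson, so that its frequency of frequencies (FoF) vector has independent Poisson entries. We replace their sufficient condition by a necessary and sufficient one. The weights of the mixing measure may have any joint law with a finite sum, and no moments are assumed. For every partition of the cluster sizes into groups, we find all mixing measures under which the corresponding parts of the FoF vector are independent. Independence across a single split, however it is chosen, forces the process to be conditionally compound Poisson. An explicit series decides whether it also forces complete randomness. In particular, the mixing measure is completely random if and only if the odd-indexed and even-indexed FoF counts are independent. We give versions for a single count, for a partly observed FoF vector and for a fixed population size. Perturbations of the generalized negative binomial process show that the series condition is sharp, and that $k$-wise independence is insufficient for every $k$.

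## 1 Introduction

Counts of words, species or genomic sequences are often summarized by the number of classes seen once, twice, and so on. This is the frequency of frequencies (FoF) vector of Good (1953). A convenient likelihood treats its entries as independent Poisson variables.

Zhou, Favaro and Walker (2016) gave this likelihood a nonparametric Bayesian basis. They drew the class abundances from a completely random measure and the individuals from a Poisson process with those abundances. Their Theorem 1 states that the result is a compound Poisson process, and their Corollary 4 deduces that the FoF counts are independent and Poisson.

Complete randomness is an assumption about abundances, which are never observed. We ask which observable properties are equivalent to it, and how much of the compound Poisson representation follows from weaker properties. We show that independence between any part of the FoF vector and the rest already yields the representation, with a possibly random Lévy measure. We then determine exactly when that Lévy measure must be deterministic.

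Section 1.1 fixes notation. Section 2 states the characterizations and compares them with earlier work. Section 3 uses the generalized negative binomial process to show that they are sharp. Section 4 gives examples and Section 5 concludes. All proofs are in the appendices.

### 1.1 Notation and preliminaries

**Frequency of frequencies.** Let $\mathbb N=\{1,2,\ldots\}$. Suppose that $n$ individuals form $l$ clusters, of which $m_i$ have size $i$. The FoF vector is $\mathcal M=(m_i)_{i\in\mathbb N}$. For $A\subset\mathbb N$ and $r>0$, put
$$
\mathcal M_A=(m_i)_{i\in A},\qquad l_A=\sum_{i\in A}m_i,\qquad q_i(r)=\frac{r^ie^{-r}}{i!},\qquad q_A=\sum_{i\in A}q_i .
$$
We write $\mu(f)$ for $\int f\,d\mu$, and $f\otimes g$ for the function $f(r)g(s)$.

**Completely random measures.** Fix a diffuse probability measure $g_0$ on a complete separable metric space $\Omega$. A *Lévy measure* is a measure $\rho$ on $(0,\infty)$ with $\int\min(1,r)\,\rho(dr)<\infty$. We call $G=\sum_jr_j\delta_{\omega_j}$ a homogeneous completely random measure (CRM) if the $r_j$ form a Poisson process whose intensity is a Lévy measure $\rho$, and the $\omega_j$ are drawn independently from $g_0$ (Kingman, 1967). The *rates* of $\rho$ are
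$$\lambda_i=\rho(q_i),\qquad \lambda_A=\rho(q_A).$$

Let $X$ be a Poisson process with intensity $G$ given $G$. Zhou, Favaro and Walker (2016) prove that
$$
X=\sum_{k=1}^{l}n_k\delta_{\omega_k},\qquad l\sim\mathrm{Poisson}(\lambda_{\mathbb N}),\qquad P(n_k=i)=\lambda_i/\lambda_{\mathbb N},\qquad \omega_k\sim g_0, \tag{1}
$$
with all variables independent after relabeling the occupied atoms. Hence the $m_i$ are independent Poisson variables with means $\lambda_i$.

**Thick and dominant sets.** We call $A\subset\mathbb N$ *thick* if
$$
\sum_{j=1}^\infty \frac1{j^2}\exp\Big(2\sum_{i\in A,\ i\le j}\frac1i\Big)=\infty. \tag{2}
$$
Thickness passes to supersets. It is unaffected by adding or removing finitely many elements, or by an integer shift, since these change the inner sums by a bounded amount. The odd numbers and the even numbers are both thick.

Every set is thick or has a thick complement. Indeed, by the arithmetic–geometric mean inequality, the $j$th terms of (2) for $A$ and $\mathbb N\setminus A$ add up to at least $2j^{-2}\exp(\sum_{i\le j}1/i)\ge 2/j$.

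We call $A$ *dominant* if $\mathbb N\setminus A$ is not thick. Equivalently,
$$
\sum_{j=1}^\infty\exp\Big(-2\sum_{i\in A,\ i\le j}\frac1i\Big)<\infty. \tag{3}
$$
A dominant set is thick, so two disjoint sets cannot both be dominant. Finally, a set has *bounded gaps* if, for some $d$, it meets every block of $d$ consecutive positive integers.

## 2 Independence in a cluster structure

### 2.1 Structure of the model

We keep the sampling mechanism behind (1) and drop the assumption on the weights. From now on
$$G=\sum_j r_j\delta_{\omega_j},$$
where $\Xi=\sum_j\delta_{r_j}$ is an arbitrary point process on $(0,\infty)$, with ties allowed. We assume only that $T=\sum_jr_j$ is almost surely (a.s.) finite and that $P(T>0)>0$. The locations are drawn from $g_0$, independently of each other and of the weights. They play no role in the law of $\mathcal M$.

Given $G$, atom $j$ receives $N_j\sim\mathrm{Poisson}(r_j)$ individuals, independently over $j$. Then $X=\sum_jN_j\delta_{\omega_j}$ and $m_i=\#\{j:N_j=i\}$. The population size $n$ is finite a.s., but neither $n$ nor $l$ need have a finite mean.

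We call $G$ a *mixture of CRMs* if $\Xi$ is a Cox process directed by a random Lévy measure $\rho$. In that case (1) holds conditionally on $\rho$, and the rates $\lambda_i$ are random variables. The law of $\Xi$ determines the law of $\rho$ (Last and Penrose, 2017, Chapter 13). Thus a mixture is a CRM exactly when $\rho$ is a.s. constant.

### 2.2 Properties of the model

**Theorem 1 (Independence and the compound Poisson representation).** *Partition $\mathbb N$ into nonempty groups $A_1,A_2,\ldots$, at least two and possibly infinitely many. At most one group is dominant.*

*(a) Suppose that no group is dominant. Then $\mathcal M_{A_1},\mathcal M_{A_2},\ldots$ are mutually independent if and only if $G$ is a CRM.*

*(b) Suppose that the group $A_*$ is dominant. Then $\mathcal M_{A_1},\mathcal M_{A_2},\ldots$ are mutually independent if and only if $G$ is a mixture of CRMs whose rates $\lambda_i$, $i\notin A_*$, are a.s. constant. Some of these mixtures are not CRMs.*

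*In both cases, independence implies that $X$ has the representation (1) conditionally on a random Lévy measure. It also implies that the $m_i$ outside the dominant group, if there is one, are independent Poisson variables.*

The "if" direction of (a) is the result of Zhou, Favaro and Walker. The converse statements are the contribution of this paper. They make no assumption on the marginal laws of the counts, or on the dependence inside a group.

**Corollary 2 (Characterization of complete randomness).** *The following are equivalent.*

1. *$G$ is a CRM.*
2. *$l$ is Poisson distributed and, given $l$, the cluster sizes in random order are independent with a common law not depending on $l$.*
3. *The counts $m_1,m_2,\ldots$ are mutually independent.*
4. *The vectors $(m_1,m_3,m_5,\ldots)$ and $(m_2,m_4,m_6,\ldots)$ are independent.*

The conditional representation needs even less. One side of the split can be reduced to a single count, and often to a single event.

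**Theorem 3 (A single count).** *Let $A,B\subset\mathbb N$ be disjoint and nonempty. Suppose that $A$ is thick and that $A\cup B$ has bounded gaps. The following are equivalent.*

*(i) $\mathcal M_A$ is independent of $l_B$.*

*(ii) $\mathcal M_A$ has the same conditional law given $l_B=0$ as given $l_B=1$.*

*(iii) $G$ is a mixture of CRMs and $\lambda_B$ is a.s. constant.*

*If $A$ itself has bounded gaps, they are also equivalent to:*

*(iv) $\mathcal M_A$ is independent of the event $\{l_B=0\}$.*

Both conditioning events in (ii) have positive probability, because $P(T>0)>0$. Theorem 6 below shows that when $A$ is not thick, none of (i), (ii) and (iv) implies (iii).

Some entries of the FoF vector, such as the singletons in sequencing data, may be unreliable. The next result allows them to be discarded.

**Corollary 4 (A partly observed FoF vector).** *Let $S\subset\mathbb N$ have bounded gaps, and partition it into at least two nonempty groups $A_h$. Mutual independence of the $\mathcal M_{A_h}$ forces $G$ to be a CRM if and only if $S\setminus A_h$ is thick for every $h$. In particular, mutual independence of the counts $m_i$, $i\in S$, characterizes CRMs if and only if $S$ is thick.*

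When the population size is given, the natural substitute for independence is the conditioning relation of Arratia, Barbour and Tavaré (2003). In combinatorial models the variables in that relation may be Poisson, binomial or negative binomial. Here only the first possibility can occur.

**Corollary 5 (Size dependent partitions).** *Let $Z_1,Z_2,\ldots$ be independent nonnegative integer-valued variables. Suppose that for every $n\ge1$, the law of $(m_1,\ldots,m_n)$ given the population size $n$ is the law of $(Z_1,\ldots,Z_n)$ given $\sum_{i\le n}iZ_i=n$. Then every $Z_i$ is Poisson distributed.*

Given $n$, the probability of a partition with block sizes $n_1,\ldots,n_l$ is therefore proportional to $\prod_k n_k!\,\mathbb E[Z_{n_k}]$. This is the product form in Corollary 3 of Zhou, Favaro and Walker (2016). It does not imply that $G$ is a CRM, as a Dirichlet process multiplied by an arbitrary independent total mass shows.

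### 2.3 Related work

Li and Li (2020) extend the model behind (1) to include classes of zero abundance. They characterize the cluster size distributions that can arise, and show that the mean FoF vector identifies the intensity. They assume throughout that the abundances form a Poisson process. In feature allocation models, Beraha, Camerlenghi and Ghilotti (2025) characterize Poisson, mixed Poisson and mixed binomial priors by the form of the predictive law of new features. Our hypotheses concern only the unlabeled counts of one population.

Characterizing Poisson laws by independence after splitting goes back to Moran (1952). Fichtner (1975) proved that a point process is Poisson if an independent thinning of it is independent of the deleted points; see also Assunção and Ferrari (2007) and Nehring (2014). There the positions of the points are seen on both sides of the split. Here the points are the weights $r_j$, and only a Poisson count is seen for each. This loss of information is what produces condition (2) and the mixtures in Theorem 1(b).

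Condition (iv) of Theorem 3 is modeled on the partial independence condition of Rao and Rubin (1964), and we use a lemma of Shanbhag (1977) to treat it. The use of de Finetti's theorem for such problems appears in Rao and Shanbhag (2004). The series (2) comes from the completeness theorem of Fuchs (1946). We combine these tools with Janossy measures (Daley and Vere-Jones, 2003, Chapter 5), which remove the need for moments. To our knowledge, the characterizations in Section 2.2 are new.

## 3 Generalized negative binomial process

The generalized negative binomial process (gNBP) of Zhou, Favaro and Walker (2016) is the case of (1) with Lévy density and rates
$$
\rho_0(r)=\frac{\gamma_0}{\Gamma(1-a)}\,r^{-a-1}e^{-r(1-p)/p},\qquad
\lambda_i=\frac{\gamma_0\,\Gamma(i-a)\,p^{\,i-a}}{\Gamma(1-a)\,i!},
$$
where $\gamma_0>0$, $a<1$ and $0<p<1$. Every such process can be perturbed to show that our hypotheses cannot be relaxed.

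**Theorem 6 (Sharpness).** *Fix a gNBP. In (a) and (b), let $A\subset\mathbb N$ be a set that is not thick.*

*(a) There is a mixture of two CRMs, not itself a CRM, under which $\mathcal M_A$ has its gNBP law and is independent of $\mathcal M_{\mathbb N\setminus A}$.*

*(b) For every $B\subset\mathbb N\setminus A$ there is a $G$, not a mixture of CRMs, under which $(\mathcal M_A,l_B)$ has its gNBP law.*

*(c) For every $k\ge2$ there is a $G$, not a mixture of CRMs, under which any $k$ of the counts $m_i$ have their gNBP joint law.*

By (c), any $k$ of the FoF counts can be independent and Poisson while even the conditional form of the CRM assumption fails.

## 4 Illustrations

Table 1 lists some consequences of Section 2.

| Independence assumed | Conclusion |
|---|---|
| Between the residue classes of sizes modulo $b$, for some $b\ge2$ | $G$ is a CRM |
| Among $m_2,m_4,m_6,\ldots$ | $G$ is a CRM |
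| Among $m_3,m_6,m_9,\ldots$ | $G$ need not be a CRM |
| Between $(m_1,\ldots,m_k)$ and $(m_{k+1},m_{k+2},\ldots)$ | $G$ is a mixture of CRMs, and $m_1,\ldots,m_k$ are independent Poisson |
| Between the event $\{m_1=0\}$ and $(m_2,m_3,\ldots)$ | $G$ is a mixture of CRMs, and $m_1$ is Poisson |

*Table 1: What independence in the FoF vector implies about $G$.*

For an explicit mixture in the last row, give $(a,p)$ any prior in the gNBP and set $\gamma_0=\theta p^{a-1}$ for a constant $\theta>0$. Then $\lambda_1=\theta$, so $m_1$ is Poisson and independent of the remaining counts.

The split into odd and even sizes lies close to the threshold. Move the numbers $2\pi$, with $\pi$ prime, into the odd group. By Mertens' theorem the terms of (3) for that group have order $1/(j\log j)$. Neither group is dominant, and independence still characterizes CRMs. If the numbers $4\pi$ are moved as well, the terms have order $1/(j\log^{3/2}j)$, and the characterization fails. In both cases each group has natural density $1/2$.

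The assumption that $G$ is purely atomic cannot be dropped from Theorem 1. Let $G=0$ with probability $1/2$. Otherwise let $G=\delta_\omega+Dg_0$, where $D$ is exponential with mean $e^{-1}$. The diffuse part produces only singletons. Given any nonzero value of $(m_2,m_3,\ldots)$, the count $m_1$ has generating function $\varphi(s)=\{1+e^{-1}(1-s)\}^{-1}$. Given the value zero, its generating function is
$$\frac{1+e^{-1}(1+s)\varphi(s)}{1+2e^{-1}}=\varphi(s).$$
So $m_1$ is independent of the other counts. Yet $m_1$ is geometric, and the atoms of $G$ do not form a Cox process.

## 5 Conclusions

For purely atomic mixing measures, the compound Poisson representation is equivalent to independence between the odd and even parts of the FoF vector. Any other split yields the representation conditionally on a random Lévy measure, and the series (3) decides whether that measure can be truly random. Our results concern exact independence. We do not give a stability estimate under approximate independence, and we do not claim that bounded gaps are necessary in Theorem 3 or Corollary 4.

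## References

Arratia, R., Barbour, A. D. and Tavaré, S. (2003). *Logarithmic Combinatorial Structures: A Probabilistic Approach*. European Mathematical Society.

Assunção, R. M. and Ferrari, P. A. (2007). Independence of thinned processes characterizes the Poisson process: an elementary proof and a statistical application. *TEST* 16, 333–345.

Beraha, M., Camerlenghi, F. and Ghilotti, L. (2025). Extended feature allocation models. arXiv:2502.10257.

Boas, R. P. (1947). Density theorems for power series and complete sets. *Trans. Amer. Math. Soc.* 61, 54–68.

Daley, D. J. and Vere-Jones, D. (2003). *An Introduction to the Theory of Point Processes*, Vol. I, 2nd ed. Springer.

Fichtner, K.-H. (1975). Charakterisierung Poissonscher zufälliger Punktfolgen und infinitesimale Verdünnungsschemata. *Math. Nachr.* 68, 93–104.

Fuchs, W. H. J. (1946). On the closure of $\{e^{-t}t^{a_\nu}\}$. *Proc. Cambridge Philos. Soc.* 42, 91–105.

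Good, I. J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika* 40, 237–264.

Kingman, J. F. C. (1967). Completely random measures. *Pacific J. Math.* 21, 59–78.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Li, C. T. and Li, K.-H. (2020). Species abundance distribution and species accumulation curve: a general framework and results. arXiv:2011.07270.

Moran, P. A. P. (1952). A characteristic property of the Poisson distribution. *Proc. Cambridge Philos. Soc.* 48, 206–207.

Nehring, B. (2014). A characterization of the Poisson process revisited. *Electron. Commun. Probab.* 19, no. 68.

Rao, C. R. and Rubin, H. (1964). On a characterization of the Poisson distribution. *Sankhyā A* 26, 295–298.

Rao, C. R. and Shanbhag, D. N. (2004). Versions of de Finetti's theorem with applications to damage models. *IMS Lecture Notes Monogr. Ser.* 45, 62–74.

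Shanbhag, D. N. (1977). An extension of the Rao–Rubin characterization of the Poisson distribution. *J. Appl. Probab.* 14, 640–646.

Zhou, M., Favaro, S. and Walker, S. G. (2016). Frequency of frequencies distributions and size dependent exchangeable random partitions. arXiv:1608.00264.

## Appendix A. Completeness of Poisson probabilities

We use the following theorem of Fuchs (1946), also stated in Boas (1947). Let $0<a_1<a_2<\cdots$ satisfy $\inf_\nu(a_{\nu+1}-a_\nu)>0$. Then the functions $e^{-t}t^{a_\nu}$ are complete in $L^2(0,\infty)$ if and only if
$$\int_1^\infty x^{-2}\exp\Big(2\sum_{a_\nu<x}a_\nu^{-1}\Big)dx=\infty .$$
For sets of positive integers this is condition (2). A finite set is not thick and does not give a complete system.

**Lemma A.1.** *Let $A$ be thick and $d,k\in\mathbb N$. Let $\mu,\mu'$ be measures on $(0,\infty)^k$ that integrate $\prod_t\min(1,r_t)^d$. If they agree on $q_{i_1}\otimes\cdots\otimes q_{i_k}$ for all sufficiently large $i_1,\ldots,i_k\in A$, then $\mu=\mu'$.*

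*Proof.* First let $k=1$. The signed measure $\nu(dr)=r^de^{-r}(\mu-\mu')(dr)$ satisfies $\int e^{r/2}|\nu|(dr)<\infty$. Hence $h(t)=\nu([4t,\infty))$ is $O(e^{-2t})$ on $(0,\infty)$. For large $i\in A$, Fubini's theorem gives
$$
\int_0^\infty t^{i-d-1}h(t)\,dt=\frac{i!}{(i-d)4^{i-d}}\,\{\mu(q_i)-\mu'(q_i)\}=0 .
$$
So $e^th(t)\in L^2$ is orthogonal to $e^{-t}t^{b}$ for all $b$ in a thick set. By Fuchs' theorem $h=0$ almost everywhere. Since $h$ is left continuous, $\nu=0$.

For general $k$, note that $q_i(r)\le\min(1,r)^d$ when $i\ge d$. Fix large $i_2,\ldots,i_k\in A$ and apply the case $k=1$ in the first coordinate. This allows $q_{i_1}$ to be replaced by the indicator of any compact interval. Repeating the step in each coordinate shows that $\mu$ and $\mu'$ agree on all compact rectangles. ∎

**Lemma A.2.** *Suppose that $A$ is not thick, $d\in\mathbb N$ and $c>0$. Let $V(A)$ be the space of continuous real functions $g$ on $(0,\infty)$ such that $g(r)r^{-d}e^{cr}$ is bounded and $\int q_ig\,dr=0$ for all $i\in A$. Then $V(A)$ is infinite dimensional.*

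*Proof.* The shifted set $A+d+1$ is not thick. So there is a nonzero real $f\in L^2$ orthogonal to $e^{-t}t^{i+d+1}$ for all $i\in A$. The function $h(t)=\int_t^\infty e^{-s}f(s)\,ds$ is continuous, nonzero and $O(e^{-t})$. By Fubini's theorem, $\int_0^\infty t^{i+d}h(t)\,dt=0$ for $i\in A$. Thus
$$g(r)=r^de^{r}h\big((c+1)r\big)$$
is a nonzero element of $V(A)$.

The same argument shows that the decreasing subspaces $V(A\cup\{1,\ldots,j\})$, $j\ge1$, are all nonzero. Their intersection is $\{0\}$, by Lemma A.1 applied to the thick set $\mathbb N$ and the positive and negative parts of $g$. This is impossible inside a finite-dimensional space. ∎

## Appendix B. Janossy measures

Throughout this appendix $S\subset\mathbb N$ meets every block of $d$ consecutive positive integers. Then, for some $\kappa>0$,
$$
q_S(r)\ge\kappa\min(1,r)^d\qquad(r>0). \tag{B.1}
$$
For $r\le1$ this follows by using one element of $S\cap[1,d]$. For $r\ge1$, assign to each integer $0\le j\le2r$ some $i\in S\cap(j,j+d]$. Then $q_i(r)\ge(2+d)^{-d}q_j(r)$, and each $i$ is used at most $d$ times. Markov's inequality gives $\sum_{0\le j\le 2r}q_j(r)\ge1/2$. Hence $q_S(r)\ge(2+d)^{-d}/(2d)$.

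Put $u_S=1-q_S$, so that $u_S(r)\ge e^{-r}$. For $k\ge0$ define a symmetric measure on $(0,\infty)^k$ by
$$
J_k(f)=\mathbb E\sum_{j_1,\ldots,j_k\ \mathrm{distinct}}f(r_{j_1},\ldots,r_{j_k})\prod_{j\notin\{j_1,\ldots,j_k\}}u_S(r_j).
$$
In particular $J_0=P(l_S=0)\ge\mathbb E e^{-T}>0$. We write $J_k^S$ when the set must be shown. We need four identities.

First, suppose that the list $i_1,\ldots,i_k\in S$ contains each $i$ exactly $c_i$ times. Counting the ordered tuples of atoms that realize this list gives
$$
J_k(q_{i_1}\otimes\cdots\otimes q_{i_k})=\Big(\prod_{i\in S}c_i!\Big)P\big(\mathcal M_S=(c_i)_{i\in S}\big). \tag{B.2}
$$

Second, summing over lists gives
$$
J_k(q_S^{\otimes k})=k!\,P(l_S=k)<\infty. \tag{B.3}
$$
By (B.1) and (B.3), $J_k$ satisfies the integrability condition of Lemma A.1. So does any measure obtained from $J_{k+j}$ by integrating $j$ coordinates against functions between $0$ and $q_S$. This is why no moment assumption is needed.

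Third, let $0\le v\le q_S$ be measurable. Since $\prod_ju_S(r_j)>0$, we may expand $\prod_j(1+v(r_j)/u_S(r_j))$ into nonnegative terms to get
$$
\mathbb E\prod_j\{u_S(r_j)+v(r_j)\}=\sum_{k\ge0}\frac{J_k(v^{\otimes k})}{k!}. \tag{B.4}
$$

Fourth, if $G$ is a mixture of CRMs, the multivariate Mecke formula (Last and Penrose, 2017, Chapter 4) gives
$$
J_k=\mathbb E\big[e^{-\lambda_S}\rho^{\otimes k}\big]. \tag{B.5}
$$

**Lemma B.1.** *Let $B\subset S$ be nonempty and $\theta>0$. Suppose that*
$$
J_{k+1}(f\otimes q_B)=\theta J_k(f) \tag{B.6}
$$
*for all $k\ge0$ and all measurable $f\ge0$. Then $G$ is a mixture of CRMs with $\lambda_B=\theta$ a.s.*

*Proof.* Let $\pi_k$ be the measure with density $q_B^{\otimes k}/(J_0\theta^k)$ with respect to $J_k$. By (B.6), the $\pi_k$ form a consistent family of symmetric probability measures. By the theorems of Kolmogorov and de Finetti, there is a random probability measure $\pi$ on $(0,\infty)$ with $\pi_k=\mathbb E\pi^{\otimes k}$ for all $k$.

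Since $q_B>0$ everywhere, we may put $\tilde\rho(dr)=\theta\,\pi(dr)/q_B(r)$. Then $\tilde\rho(q_B)=\theta$ and $J_k=J_0\,\mathbb E\tilde\rho^{\otimes k}$. So (B.4) becomes
$$
\mathbb E\prod_j\{u_S(r_j)+v(r_j)\}=J_0\,\mathbb E\,e^{\tilde\rho(v)} .
$$
Taking $v=q_S$ shows that $J_0e^{\tilde\rho(q_S)}$ has mean one. Let $\rho$ have the law of $\tilde\rho$ reweighted by this density. Then $\rho(q_B)=\theta$ and $\rho(q_S)<\infty$ a.s. With $w=q_S-v$ we obtain
$$
\mathbb E\prod_j\{1-w(r_j)\}=\mathbb E\,e^{-\rho(w)}\qquad(0\le w\le q_S).
$$

Let $f\ge0$ be continuous with compact support in $(0,\infty)$. For all small $t>0$ we may take $w=1-e^{-tf}$. Thus $\mathbb Ee^{-t\Xi(f)}$ agrees, on an interval of $t$, with the corresponding transform for a Cox process directed by $\rho$. Both transforms are analytic for $t>0$, so they agree at $t=1$. Hence $\Xi$ is that Cox process in law. Finally, the points of a Poisson process have an a.s. infinite sum unless its intensity is a Lévy measure. As $T<\infty$ a.s., $\rho$ is a.s. a Lévy measure. ∎

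## Appendix C. Proofs

We prove Theorem 3 first, since the other characterizations use it. The counterexamples are constructed independently in Appendix D.

*Proof of Theorem 3.* Assume (iii). Given $\rho$, the variable $l_B$ is independent of $\mathcal M_A$, and its law $\mathrm{Poisson}(\lambda_B)$ does not depend on $\rho$. This gives (i). Clearly (i) implies (ii) and (iv).

Assume (ii). Take $S=A\cup B$ and $\theta=P(l_B=1)/P(l_B=0)$. Let $f=q_{i_1}\otimes\cdots\otimes q_{i_k}$, where the indices lie in $A$ and have multiplicities $c=(c_i)_{i\in A}$. Write $c!=\prod_ic_i!$. By (B.2),
$$
J_{k+1}(f\otimes q_B)=c!\,P(\mathcal M_A=c,\ l_B=1)=\theta\,c!\,P(\mathcal M_A=c,\ l_B=0)=\theta J_k(f).
$$
This includes the case $k=0$. For $k\ge1$, Lemma A.1 extends the identity to all $f\ge0$. Lemma B.1 now gives (iii).

Finally, assume (iv) and suppose that $A$ has bounded gaps. Put $\beta=1/P(l_B=0)>1$. For the products $f$ used above, (B.2) gives
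$$J^A_k(f)=c!\,P(\mathcal M_A=c)=\beta J^S_k(f).$$
Both measures satisfy the integrability condition of Lemma A.1, so $J_k^A=\beta J_k^S$ for all $k\ge0$. Expanding $u_A=u_S+q_B$ in the definition of $J_k^A$, we get
$$
\beta J^S_k(f)=\sum_{t\ge0}\frac{J^S_{k+t}(f\otimes q_B^{\otimes t})}{t!}\qquad(k\ge0,\ f\ge0).
$$
Fix $k$ and a bounded $f\ge0$ with compact support. The numbers $b_j=J^S_{k+j}(f\otimes q_B^{\otimes j})$ are finite. Applying the last identity to $f\otimes q_B^{\otimes j}$ gives
$$\beta b_j=\sum_{t\ge0}\frac{b_{j+t}}{t!}\qquad(j\ge0).$$

Shanbhag's (1977) lemma states the following. Let $(b_j)$ and $(w_t)$ be nonnegative real sequences with $w_1>0$ and $b_j>0$ for some $j\ge1$. If $b_j=\sum_{t\ge0}w_tb_{j+t}$ for all $j\ge0$, then $b_j=b_0\theta^j$ for some $\theta>0$ with $\sum_tw_t\theta^t=1$.

With $w_t=1/(\beta\,t!)$ this gives $b_1=(\ln\beta)b_0$. In the excluded case, where $b_j=0$ for all $j\ge1$, we have $(\beta-1)b_0=0$, and the same equality holds. By monotone convergence, (B.6) holds with $\theta=\ln\beta$. Lemma B.1 gives (iii). ∎

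**Lemma C.1.** *Let $A$ and $B$ be as in Theorem 3. If $\mathcal M_A$ and $\mathcal M_B$ are independent, then $G$ is a mixture of CRMs and $\lambda_j$ is a.s. constant for every $j\in B$.*

*Proof.* By Theorem 3, $G$ is a mixture of CRMs. Take $S=A\cup B$ and fix $j\in B$. Independence and (B.2) give
$$J_0\,J_2(q_i\otimes q_j)=J_1(q_i)J_1(q_j)\qquad(i\in A).$$
By Lemma A.1 we may replace $q_i$ by any nonnegative function, and in particular by $q_j$. Put $W=e^{-\lambda_S}>0$. Then (B.5) gives
$$\mathbb E[W]\;\mathbb E[W\lambda_j^2]=\big(\mathbb E[W\lambda_j]\big)^2,$$
where all terms are finite by (B.3). This is the case of equality in the Cauchy–Schwarz inequality, so $\lambda_j$ is a.s. constant. ∎

*Proof of Theorem 1.* Section 1.1 shows that at most one group is dominant. Suppose that the subvectors are independent. For each group $A_h$ that is not dominant, apply Lemma C.1 with $A=\mathbb N\setminus A_h$ and $B=A_h$. There is at least one such group, so $G$ is a mixture of CRMs. The law of $\rho$ is unique, so all rates outside the dominant group are a.s. constant. If there is no dominant group, every rate is constant. By Lemma A.1, only one Lévy measure has those rates, and so $G$ is a CRM.

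Conversely, if $G$ is a CRM, the $m_i$ are independent by (1). Suppose instead that $G$ is a mixture with constant rates outside $A_*$. Given $\rho$, the counts outside $A_*$ are independent of $\mathcal M_{A_*}$ and have a product Poisson law that does not depend on $\rho$. Hence the subvectors are independent, and the final assertions of the theorem also follow.

Theorem 6(a), with $A=\mathbb N\setminus A_*$, provides a mixture of this kind that is not a CRM. ∎

*Proof of Corollary 2.* The implication $1\Rightarrow2$ is (1). The implication $2\Rightarrow3$ is Poisson splitting, and $3\Rightarrow4$ is immediate. Neither the odd nor the even numbers form a dominant set, so Theorem 1(a) gives $4\Rightarrow1$. ∎

*Proof of Corollary 4.* Suppose that every $S\setminus A_h$ is thick and that the subvectors are independent. Lemma C.1, with $A=S\setminus A_h$ and $B=A_h$, shows that $G$ is a mixture of CRMs with constant $\lambda_i$ for all $i\in S$. Since $S$ is thick, $\rho$ is a.s. constant by Lemma A.1.

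If some $S\setminus A_h$ is not thick, apply Theorem 6(a) to that set. The resulting $G$ is not a CRM, yet all the subvectors are independent. The last assertion follows by taking groups of one element, since removing an element does not affect thickness. ∎

*Proof of Corollary 5.* For every $n$, the partition with a single block has positive probability. Hence $P(Z_i=0)>0$ and $P(Z_i=1)>0$ for all $i$. Put
$$b_i(c)=c!\,P(Z_i=c)/P(Z_i=0).$$

Take $S=\mathbb N$. For a nonempty list $\sigma$ of sizes with multiplicities $(c_i)$ and sum $|\sigma|$, let $J(\sigma)$ be the left side of (B.2), and let $b(\sigma)=\prod_ib_i(c_i)$. The hypothesis gives
$$J(\sigma)=h(|\sigma|)\,b(\sigma)$$
for some positive function $h$.

Let $\sigma,\sigma'$ be lists with the same sum, and write $(\sigma,j)$ for $\sigma$ with $j$ appended. For $j>|\sigma|$ we have $b(\sigma,j)=b(\sigma)b_j(1)$, and likewise for $\sigma'$. Therefore
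$$b(\sigma')\,J(\sigma,j)=b(\sigma)\,J(\sigma',j).$$
Each side is the integral of $q_j$ against a measure to which Lemma A.1 applies. The identity therefore holds for every $j\ge1$, and dividing by $h(|\sigma|+j)$ gives
$$b(\sigma')\,b(\sigma,j)=b(\sigma)\,b(\sigma',j).$$

Let $\sigma$ consist of $c\ge1$ copies of $i$ and one copy of $i+1$. Let $\sigma'$ be the single size $ci+i+1$, and take $j=i$. After cancelling positive factors we get $b_i(c+1)=b_i(c)b_i(1)$. So $b_i(c)=b_i(1)^c$, and $Z_i$ is Poisson with mean $b_i(1)$. ∎

## Appendix D. Constructions for the generalized negative binomial process

*Proof of Theorem 6.* Choose an integer $d\ge\max(1,-a-1)$ and a number $c>(1-p)/p$. For small $\varepsilon>0$, the integrable function $\rho_1(r)=\varepsilon r^de^{-cr}$ satisfies $\rho_1\le\rho_0$.

**Part (a).** By Lemma A.2 there is a nonzero $g\in V(A)$ with $|g|\le\rho_1$. Let $\rho$ have density $\rho_0+g$ or $\rho_0-g$, each with probability $1/2$. Both are Lévy densities, and both have the gNBP rates on $A$. So $\mathcal M_A$ has its gNBP law conditionally on $\rho$, and is independent of the other counts. Since $\rho$ is not constant, $G$ is not a CRM.

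**A common construction for (b) and (c).** Let $N\ge2$. Let $H$ be a symmetric function on $(0,\infty)^N$ that integrates to zero in each variable and satisfies $|H|\le\rho_1^{\otimes N}$. Put $z=\exp(-\int\rho_1)$.

Take a finite point process whose $j$-point Janossy density is $z\rho_1^{\otimes j}$ for $j\ne N$, and $z(\rho_1^{\otimes N}+H)$ for $j=N$. These densities are nonnegative and define a probability law. Add an independent Poisson process with intensity $\rho_0-\rho_1$, and call the sum $\Xi$. Its points have a finite sum a.s. For measurable $0\le u\le1$,
$$
\mathbb E\prod_ju(r_j)=e^{-\int(1-u)\rho_0}+\frac{z}{N!}\,e^{-\int(1-u)(\rho_0-\rho_1)}\int H\,u^{\otimes N}. \tag{D.1}
$$
The generating function $\mathbb E\prod_is_i^{m_i}$ is (D.1) evaluated at $u=1-\sum_i(1-s_i)q_i$. It equals the gNBP generating function whenever the last integral vanishes.

Let $f$ be real and continuous with compact support. The function $H$ integrates to zero against any bounded function that omits one of the variables. Hence $\mathbb E\,\Xi(f)=\int f\rho_0$, and
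$$
\mathrm{Var}\,\Xi(f)-\mathbb E\,\Xi(f^2)=
\begin{cases}z\int H\,(f\otimes f),&N=2,\\ 0,&N\ge3.\end{cases} \tag{D.2}
$$
For a Cox process directed by $\rho$, the left side of (D.2) equals $\mathrm{Var}\,\rho(f)$.

**Part (b).** Since $V(A)$ is infinite dimensional, it contains a nonzero $g$ with $\int g=\int q_Bg=0$ and $|g|\le\rho_1$. Take $N=2$ and $H=-g\otimes g$. For
$$u=1-\sum_{i\in A}(1-s_i)q_i-(1-s)q_B$$
we have $\int ug=0$. So $(\mathcal M_A,l_B)$ has its gNBP law. The right side of (D.2) is $-z(\int fg)^2$, which is negative for some $f$. Hence $\Xi$ is not a Cox process.

**Part (c).** Take $N=k+1\ge3$ and let $\mathcal D=r\,d/dr$. Choose a nonzero real $\phi\in C_c^\infty(1,2)$ satisfying the finitely many linear conditions
$$\int r^{-1}e^{r}\,\mathcal D^t\phi(r)\,dr=0,\qquad 0\le t\le2k .$$
With $\mathcal D_j$ acting on the $j$th variable, put
$$
H(r_1,\ldots,r_N)=\varepsilon'\Big(\prod_{j=1}^N\frac{e^{r_j}}{r_j}\Big)\prod_{j<j'}(\mathcal D_j-\mathcal D_{j'})^2\,\phi^{\otimes N}(r_1,\ldots,r_N).
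$$
This function is symmetric and supported in $[1,2]^N$, and $|H|\le\rho_1^{\otimes N}$ for small $\varepsilon'>0$. Each $\mathcal D_j$ occurs with degree at most $2k$, so $H$ integrates to zero in each variable.

Integration by parts gives, for real $x_1,\ldots,x_N$,
$$
\int H\prod_jr_j^{x_j}e^{-r_j}\,dr=\varepsilon'\prod_{j<j'}(x_j-x_{j'})^2\prod_j\hat\phi(x_j),\qquad \hat\phi(x)=\int r^{x-1}\phi(r)\,dr. \tag{D.3}
$$
Since $\hat\phi$ is a nonzero entire function, $H\ne0$.

Let $u$ be a linear combination of $1,q_{i_1},\ldots,q_{i_k}$. Every term in the expansion of $u^{\otimes(k+1)}$ contains either a factor $1$ or two equal factors $q_i$. In the first case its integral against $H$ vanishes by construction. In the second it vanishes by (D.3). Thus $(m_{i_1},\ldots,m_{i_k})$ has its gNBP law.

Suppose that $\Xi$ were a Cox process. By (D.2) its directing measure would be deterministic, so $\Xi$ would be Poisson with intensity $\rho_0$. Applying (D.1) to functions $u$ equal to one outside $[1,2]$ would give $\int Hu^{\otimes N}=0$ for every measurable $u:[1,2]\to[0,1]$. Since $H$ is symmetric, polarization would then give $H=0$, a contradiction. ∎
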